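# On the Expressive Power of Overlapping Rectifier Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional layer overlaps when its filters are wider than its stride. Sharir and Shashua proved that overlaps make convolutional arithmetic circuits exponentially more efficient, observed a similar effect in experiments with ReLU networks, and left the ReLU case open. We determine how far their theorem carries over.

For the max-pooling architecture of their experiments, the separation is exponential and robust. On $H\times H$ images, a network with $2\times2$ filters and 34 channels computes a function that non-overlapping max-pooling networks need $2^{\Omega(H)}$ channels to approximate even weakly, whatever their weights and pooling geometry. With more channels, the gap for classification reaches the optimal order $2^{\Theta(H^2)}$.

For strided convolutions, rank arguments fail, and dense layers can replace overlaps. We prove that for Gaussian weights, with high probability, no much cheaper replacement exists. To match a random all-convolutional network at polynomial size, a non-overlapping network needs $\Theta(\log H)$ dense layers.

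## 1 Introduction

Architectures are often compared by asking how large one must be to reproduce another. Depth is the best understood attribute in this respect. Sharir and Shashua (2018) identified a second one, the overlap between neighboring receptive fields. They studied convolutional arithmetic circuits (ConvACs), which have linear activations and product pooling. For almost all weights, they showed, a sufficiently overlapping ConvAC can be matched only by exponentially large non-overlapping ones.

Their experiments used ReLU activations and max pooling, and they expected the proof to transfer to that setting. However, the proof rests on the low matricization rank of non-overlapping ConvACs, whereas a single ReLU unit can have full rank. This leaves two questions. **Are overlaps exponentially efficient in the architecture that was actually trained?** And **does the advantage of overlapping ReLU networks hold for typical weights?**

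We answer the first question affirmatively in Theorems 1 and 2. The bounds hold for constant approximation error and for classification, and place no restriction on the competitor's weights.

For the second question, Theorem 3 replaces rank by a criterion on activation patterns, and Theorem 4 verifies it for Gaussian weights. Against competitors with boundedly many dense layers, the resulting gap is superpolynomial at logarithmic depth and exponential at depth $\Theta(H)$. Proposition 1 shows that some restriction on dense layers is necessary.

## 2 Overlapping Convolutional Rectifier Networks

Inputs are $H\times H$ arrays of vectors, with $H=2^L$ and $N=H^2$. Positions are indexed from zero, and $\sigma(s)=\max\{s,0\}$. A *layer* with receptive field $R$ and stride $S$ divides the side of its input $a$ by $S$. At position $p$ it outputs
$$\sigma\Big(b+\sum_{e\in\{0,\dots,R-1\}^2}W_e\,a_{Sp+e}\Big),$$
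where entries outside the array are zero. This is the ReLU instance of the generalized convolution of Sharir and Shashua. A network reduces the array to a single position and then applies an affine output. It is *non-overlapping* if $R=S$ in every layer.

We study three architectures, with shared weights and $D$ channels per layer.

- $\mathrm{Pool}(B,D)$ has $L$ blocks, each a $B\times B$ layer of stride 1 followed by $2\times2$ max pooling. This is the architecture of their experiments.
- $\mathrm{Strided}(B,D)$ replaces each pooling by a $2\times2$ layer of stride 2. This is the ReLU version of their Proposition 2.
- $\mathrm{Deep}(D)$ has $H/2$ layers with $R=2$, $S=1$, followed by one layer with $R=S=H$.

A filter can be shrunk by zeroing weights, so increasing $B$ never loses a function.

Our lower bounds apply to two classes that are much larger than the corresponding non-overlapping networks. A function has **max form with $r$ channels** if
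$$g(z)=o_0+\sum_{c=1}^r o_c\max_{1\le i\le4}u_{c,i}(z_{Q_i}),$$
where the $u_{c,i}$ are arbitrary functions and $Q_1,\dots,Q_4$ partition the pixels into equal parts. We call the partition the *geometry*. The standard geometry consists of the four quadrants. This class contains $\mathrm{Pool}(1,r)$, even with unshared weights and additional layers before the last pooling.

Write $z=(x,y)$ for the left and right halves of the image. A function has **split form with head $(r_1,\dots,r_t)$** if it computes
$$\sigma\big(u(x)+v(y)\big)\in\mathbb R^{r_1}$$
for arbitrary maps $u,v$, followed by dense ReLU layers of widths $r_2,\dots,r_t$ and an affine output. Every non-overlapping network without max pooling has this form. Its head consists of the layers whose output has a single position. For $\mathrm{Strided}(1,r)$ the head is $(r)$. A standard max form is also a split form with head $(3r)$, because $\max\{a,b\}=\sigma(a-b)+\sigma(b)-\sigma(-b)$.

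**Proposition 1.** *A network of $\Lambda$ layers with $D$ channels each, and no max pooling, is realized by a non-overlapping network consisting of a head of $\Lambda$ layers of width at most $ND$.*

*Proof.* Store each layer's whole output array in the channels of one position. The first layer then has $R=S=H$, and the others have $R=S=1$. ∎

Thus the ConvAC theorem, which covers all non-overlapping networks, is false for ReLU if read literally. A $1\times1$ layer is affine in a ConvAC, but here it is nonlinear.

## 3 Analyzing Rectifier Networks Through Grid Tensors

### 3.1 Preliminaries

Fix a finite set of possible pixel vectors, called *templates*. The *grid tensor* of $h$ lists its values on all images made of templates. A head *matches* $h$ if this tensor is a limit of grid tensors of split forms with that head. This covers both exact realization and arbitrarily accurate approximation. Define
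$$\kappa(h)=\min\Big\{\prod_{i=1}^t(r_i+1):\ (r_1,\dots,r_t)\text{ matches }h\Big\}.$$
A matching head of depth $t$ has width at least $\kappa(h)^{1/t}-1$.

We use two facts about an $n\times n$ Hadamard matrix $A$, such as $\big((-1)^{\langle x,y\rangle}\big)_{x,y}$ with arbitrary row and column sign changes.

- **(F1)** A matrix of rank $\rho$ has mean squared distance at least $1-\rho/n$ from $A$. This is the Eckart–Young theorem, since all singular values of $A$ equal $\sqrt n$.
- **(F2)** A real matrix with the same signs as $A$ has rank at least $\sqrt n$ (Forster, 2002).

### 3.2 Bounding the Size of Non-Overlapping Networks

A max form can have exponential rank. Its rank is nevertheless limited by the *sum* of the domain sizes of the parts on one side, while the number of rows is their *product*.

**Lemma 1.** *Let $g$ have max form with $r$ channels, and restrict each $z_{Q_i}$ to a finite set $Z_i$. For a nonempty $I\subsetneq\{1,2,3,4\}$, the matrix of values of $g$ with rows indexed by $\prod_{i\in I}Z_i$ has rank at most $1+r\sum_{i\in I}|Z_i|$.*

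*Proof.* A row of the $c$-th term is determined by $\max_{i\in I}u_{c,i}(z_{Q_i})$, which takes at most $\sum_{i\in I}|Z_i|$ values. The constant term has rank at most one. ∎

Split forms obey no such bound. If $u(x_i)=i$ and $v(y_j)=1-j$, then $\sigma(u+v)$ is triangular with unit diagonal. We therefore count rational dimensions, adapting the path counting of Krishnan and Mossel (2026) so that it ignores everything below the head.

**Lemma 2.** *Suppose the grid contains $K$ left halves and $K$ right halves on which the $K^2$ values of $h$ are linearly independent over $\mathbb Q$. Then $\kappa(h)\ge K/2$.*

*Proof.* Restrict a split form $g$ to these inputs. Let $\gamma_{i,c}(x,y)\in\{0,1\}$ indicate that unit $c$ of head layer $i$ is active. Unrolling the head gives
$$g=\sum_{c_1,\dots,c_t}\Big(\prod_{i=1}^t\gamma_{i,c_i}\Big)\big(U_{c_1\dots c_t}(x)+V_{c_1\dots c_t}(y)\big)+\sum_{j=2}^{t+1}\ \sum_{c_j,\dots,c_t}\beta_{c_j\dots c_t}\prod_{i=j}^t\gamma_{i,c_i}$$
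for some functions $U,V$ and constants $\beta$. For fixed $\gamma$, the matrix $g$ thus lies in the span of at most
$$2K\sum_{j=1}^{t+1}r_j\cdots r_t\le2K\prod_i(r_i+1)$$
fixed zero-one matrices. There are finitely many $\gamma$, so the union of these spans is closed. If the head matches $h$, then $h$ lies in one of them. If also $2K\prod_i(r_i+1)<K^2$, a nonzero rational functional vanishes on that span, contradicting independence. ∎

## 4 The Expressive Efficiency of Overlapping Rectifier Networks

### 4.1 Networks with Max Pooling

Here pixels are binary RGB values in $\{0,1\}^3$. Let $\mathcal W$ be the set of $2^N$ images whose red plane is arbitrary and whose other two planes hold the fixed pattern of Appendix A.1. The pattern only tells shared filters where they are, which an unshared competitor knows anyway.

**Theorem 1.** *For $H\ge4$, $\mathrm{Pool}(2,34)$ computes a function $h:\mathcal W\to\{\pm1\}$, using integer parameters of magnitude at most 64, with the following property. For $z$ uniform on $\mathcal W$, every $g$ of max form with $r\ge1$ channels satisfies*
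$$\mathbb E\,(g(z)-h(z))^2\ \ge\ \begin{cases}1-4r\,2^{-H/2}&\text{for the standard geometry,}\\ 1-3r\,2^{-\lfloor H/2048\rfloor}&\text{for every geometry.}\end{cases}$$

*Proof sketch.* The first block multiplies adjacent red bits, and the others compute the parity of the products. Every geometry has one part with a long boundary with two others. Restricting to pixels along these boundaries gives a Hadamard matrix, to which Lemma 1 and (F1) apply. Appendix A.2 has the full proof.

The zero function has error 1, so exponentially many channels are needed to improve on it by any constant. At the CIFAR-10 resolution $H=32$, a non-overlapping network with 2048 channels still has error at least $7/8$.

**Theorem 2.** *For every integer $1\le k\le N/48$, $\mathrm{Pool}(2,3k+2)$ computes a function $h:\mathcal W\to\{\pm1\}$ such that every standard max form with the same sign as $h$ on $\mathcal W$ has at least $2^{k/2}/4$ channels.*

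*Proof sketch.* For the left-right partition, (F2) is too weak to contradict Lemma 1. We instead compute an inner product between one quadrant and the other three. See Appendix A.3.

For $k=\lfloor N/48\rfloor$ the bound is $2^{\Omega(N)}$, which is optimal up to the constant in the exponent. Indeed, the indicator of an image $a$ is $1-\max_i\mathbf 1[z_{Q_i}\ne a_{Q_i}]$, so $2^N$ channels realize every function on $\mathcal W$.

### 4.2 Networks with Typical Weights

Consider a network of $\Lambda$ layers without max pooling. A *track* is a sequence of positions $p_0,\dots,p_\Lambda$, where $p_0$ is a pixel, $p_l$ belongs to layer $l$, and $p_{l-1}$ lies in the window of $p_l$. The *pattern* $\gamma_l(z)$ is the zero-one vector marking the channels that are positive at $p_l$.

**Theorem 3.** *Fix the architecture, biases and templates. The following holds for all weights outside a Lebesgue null set. Suppose there are a track, an integer $k\ge1$, and sets $X,Y$ of $n\ge16$ left and right halves, respectively, such that*

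1. *the pixel vector at $p_0$ and all patterns $\gamma_l$ are nonzero throughout $X\times Y$;*
2. *$\gamma_l$ is injective on $X\times Y$ for at least $2k$ layers $l$.*

*Then the function $h$ computed by the network satisfies*
$$\kappa(h)\ge\frac14\Big(\frac{\ln n}{4k}\Big)^{k/2}.$$

*Proof sketch.* For generic weights, a rational relation among outputs forces the same relation among the tensor products of the patterns. Products of $k$ injective patterns span a large space on every large set of inputs. We use $k$ layers to isolate the rows of a random subgrid, and $k$ more to isolate its columns. Lemma 2 then applies. See Appendix A.4.

Some hypothesis on the weights is necessary. With nonnegative templates and zero biases, the network is constant whenever its first-layer weights are negative. Under Gaussian initialization, however, the hypotheses almost always hold.

**Theorem 4.** *Let the templates be the standard basis of $\mathbb R^M$, with $M\ge2$. Set the biases to zero. Draw all weights independently from centered Gaussians, with a common positive variance in each layer. As $H\to\infty$:*

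*(a) For fixed $B\ge2$ and $D\ge L^6$, with probability $1-e^{-\Omega(L^2)}$, $\mathrm{Strided}(B,D)$ satisfies*
$$\kappa(h)\ge\min\{D,H\}^{\Omega(\log H)}.$$

*(b) For $D\ge H^5$, with probability $1-e^{-\Omega(H)}$, $\mathrm{Deep}(D)$ satisfies*
$$\kappa(h)\ge2^{\Omega(H)}.$$

*Proof sketch.* Overlaps provide many positions on one track that depend substantially on both halves. At these positions, inputs from an error-correcting code stay at an angle $\Omega(1/\Lambda)$, so random filters give them distinct patterns. See Appendix A.5.

Proposition 1 gives $\kappa(h)\le(ND+1)^\Lambda$, and hence the following.

**Corollary 1.** *For $H\le D\le H^{O(1)}$, a random $\mathrm{Strided}(B,D)$ has $\kappa(h)=H^{\Theta(\log H)}$ with high probability. A head of depth $\Theta(\log H)$ is then necessary and sufficient to match it at polynomial size. A random $\mathrm{Deep}(H^5)$ requires, with high probability, width $2^{\Omega(H/t)}-1$ from heads of depth $t$.*

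## 5 Discussion

The efficiency of overlaps survives the passage from ConvACs to rectifier networks, with one change. In ConvACs, no added depth can replace overlaps. In rectifier networks, depth can replace them, but only if it is placed after the two halves of the image have been merged.

The closest results on overlaps concern ConvACs. For alternating convolution and pooling, Sharir and Shashua state a rank bound of $M^{(2B-1)^2/4}$ when $B\le H/5+1$. Levine et al. (2019) obtain $\exp(\Omega(BH))$. Theorem 1 attains the latter order for ReLU networks with fixed $B$, at constant error. It also covers all geometries with $2\times2$ filters, whereas Sharir and Shashua treat all geometries using $H\times H$ filters.

Several of our tools have earlier sources.

- Lemma 1 is the counting idea that Cohen and Shashua (2016) used for shallow networks, applied to whole quadrants.
- Inner product modulo two is a classical hard function for threshold circuits (Hajnal et al., 1993).
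- Rational dimension arguments go back to Shoup and Smolensky (1997). Krishnan and Mossel (2026) use one to separate a specially constructed deep ReLU network from shallower ones. Theorem 4 instead treats random shared weights, and allows the competitor unlimited computation on each half.
- Claim 2 below is a multilinear relative of the dimension bound of Keevash and Sudakov (2005).
- Claim 3 follows the kernel analysis of Cho and Saul (2009) and Daniely et al. (2016).

Two limitations remain. Theorems 1 and 2 concern constructed tasks. Theorem 4, like the generic ConvAC theorem, excludes arbitrarily accurate approximation but gives no fixed error. Extending Theorem 1 to split forms would give an exponential lower bound on one-hidden-layer ReLU networks for a polynomial-time Boolean function. Even superpolynomial bounds of that kind are open (Williams, 2018; Hambardzumyan et al., 2026).

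## References

- Y. Cho and L. Saul. Kernel methods for deep learning. NIPS, 2009.
- N. Cohen and A. Shashua. Convolutional rectifier networks as generalized tensor decompositions. ICML, 2016.
- A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks. NIPS, 2016.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.
- A. Hajnal, W. Maass, P. Pudlák, M. Szegedy and G. Turán. Threshold circuits of bounded depth. JCSS, 1993.
- L. Hambardzumyan, K. Myasnikov, A. Riazanov, M. Shirley and A. Shraibman. Spiky rank and its applications to rigidity and circuits. arXiv:2602.23503, 2026.
- P. Keevash and B. Sudakov. Set systems with restricted cross-intersections and the minimum rank of inclusion matrices. SIAM J. Discrete Math., 2005.
- N. Krishnan and E. Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540, 2026.
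- Y. Levine, O. Sharir, N. Cohen and A. Shashua. Quantum entanglement in deep learning architectures. Phys. Rev. Lett., 2019.
- O. Sharir and A. Shashua. On the expressive power of overlapping architectures of deep learning. ICLR, 2018.
- V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. Computational Complexity, 1997.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- R. Williams. Limits on representing Boolean functions by linear combinations of simple functions. CCC, 2018.

## A Deferred Proofs

### A.1 Preliminaries

We define zero-one arrays $\phi^l,\psi^l$ of side $H/2^l$, working downward from $\phi^L=\psi^L=0$. For $l<L$, let $\phi^l_p=1$ exactly when both coordinates of $p$ are even. Set
$$\psi^l_{2p}=\phi^{l+1}_p,\qquad\psi^l_{2p+(0,1)}=\psi^{l+1}_p,$$
and let $\psi^l$ vanish elsewhere. The images of $\mathcal W$ have green plane $\phi^0$, blue plane $\psi^0$, and an arbitrary red plane $\xi$.

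**Claim 1.** *Suppose the input of block $l+1$ of $\mathrm{Pool}(2,D)$ contains $\phi^l$ as a channel. Let $e\in\{0,1\}^2$. Let $\ell$ be an affine function of a $2\times2$ window that is at most $C$ on all windows that occur. Then one channel of the block can output, at each pooled position $p$,*
$$\sigma\big(\ell(\text{window at }2p+e)\big)$$
*if $p+e$ lies inside the pooled array, and zero otherwise.*

*Proof.* At position $q$, compute $\sigma\big(\ell(\text{window at }q)-C(1-\phi^l_{q+e})\big)$. This vanishes unless $\phi^l_{q+e}=1$. Among the four positions pooled into $p$, only $q=2p+e$ makes both coordinates of $q+e$ even. For that position, $\phi^l_{q+e}=1$ exactly when $2(p+e)$ is in range. ∎

Take $e=0$ and $C=1$, and let $\ell$ read $\psi^l$ at offset $(0,0)$ or $(0,1)$. The outputs are $\phi^{l+1}$ and $\psi^{l+1}$. Two channels therefore make Claim 1 available in every block.

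We also use the following identity for integers $0\le T\le m$:
$$T\bmod2=\sigma(T)+2\sum_{j=1}^{m-1}(-1)^j\sigma(T-j).\tag{1}$$
It holds because the right side starts at zero and has alternating slopes $1,-1$.

### A.2 Proof of Theorem 1

Let $G$ be the graph joining each $(i,j)$ with $0\le i,j\le H-2$ to $(i,j+1)$ and $(i+1,j)$. Put
$$f(\xi)=\sum_{\{p,q\}\in G}\xi_p\xi_q,\qquad h=(-1)^f.$$

*Realization.* In block 1, apply Claim 1 for each of the four offsets $e$, with $C=2$ and $\ell=2\xi_{00}+\xi_{01}+\xi_{10}-2$ in window coordinates. Then $\sigma(\ell)=\xi_{00}(\xi_{01}+\xi_{10})$. The claim suppresses exactly the windows starting in the last row or column. So the sum $s_p$ of these four channels lies in $\{0,\dots,8\}$, and $\sum_ps_p=f$.

In each later block, let $T\in\{0,\dots,32\}$ be the sum of $s$ over a window. Apply Claim 1 with $e=0$, $C=32$ and $\ell=T-j$, for $j=0,\dots,31$. By (1), a linear combination of these channels equals $T\bmod2$. Take it as the new $s$. This preserves the parity of $\sum_ps_p$, so the final output $1-2s$ equals $h$. We used at most $32+2$ channels, and integer parameters of magnitude at most 63.

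*Standard geometry.* Condition on all red bits except
$$x_i=\xi_{i,H/2-1},\qquad y_i=\xi_{i,H/2}\qquad(0\le i\le H-2).$$
Then $f=\langle x,y\rangle+f_1(x)+f_2(y)$, so $h$ is a Hadamard matrix of order $2^{H-1}$. By Lemma 1 for the two left quadrants, $g$ has rank at most
$$1+r(2^{H/2}+2^{H/2-1})\le2r\,2^{H/2}.$$
Apply (F1) and average over the conditioning.

*Arbitrary geometry.* Let $k=\lfloor H/2048\rfloor$. We may assume $k\ge1$.

First, every pixel set $A$ with $N/4\le|A|\le3N/4$ has at least $H/4-1\ge256k$ outgoing edges in $G$. If $A$ and its complement both contain a full row, then every column meets both sets. Otherwise, one of them contains no full row. That set meets at least $H/4$ rows, and each of these rows meets both sets. In either case, every such column or row, except possibly the last one, supplies an edge.

Apply this to $Q_1$. Some other part, say $Q_2$, shares at least $64k$ edges with it. Apply it next to $Q_1\cup Q_2$. One of $Q_1,Q_2$ shares at least $64k$ edges with one of $Q_3,Q_4$. Thus some part $Q_b$ shares at least $64k$ edges with each of two other parts $Q_a,Q_c$.

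Greedily choose $k$ edges of each kind so that different chosen edges have no equal or adjacent endpoints. This is possible because each choice excludes at most 32 edges, and $32(2k-1)<64k$.

Let $y\in\{0,1\}^{2k}$ be the bits at the endpoints in $Q_b$, and let $x$ be the bits at the opposite endpoints. Conditioned on all other bits, $f$ is $\langle x,y\rangle$ plus an affine function. Hence $h$ is a Hadamard matrix of order $4^k$. By Lemma 1 with $I=\{a,c\}$, $g$ has rank at most $1+2r2^k\le3r2^k$. Apply (F1) and average. ∎

### A.3 Proof of Theorem 2

Choose distinct offsets $o_1,\dots,o_{3k}\in\{0,\dots,H/4-1\}^2$, which is possible since $3k\le N/16$. In block $l\le L-2$, let channel $j$ copy one entry of its window, using Claim 1 with $e=0$ and $C=1$. It reads the red plane when $l=1$, and channel $j$ afterwards. The offset it reads is the pair of $l$-th least significant bits of $o_j$.

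By induction, after block $l$, channel $j$ at position $p$ holds $\xi_{2^lp+(o_j\bmod2^l)}$.

After block $L-2$ the array is $4\times4$, and the window at $(1,1)$ contains one position from each quadrant. Let $y_j$ be channel $j$ at $(1,1)$. Let $x_j$ be channel $j$ at $(1,2)$, $(2,1)$ or $(2,2)$, according as $j$ is in the first, second or third group of $k$ indices.

In block $L-1$, apply Claim 1 with $e=(1,1)$ and $C=1$ to compute $\sigma(x_j+y_j-1)=x_jy_j$ at position $(0,0)$. In block $L$, use Claim 1 and (1) with $m=C=3k$ to output $h=(-1)^{\langle x,y\rangle}$.

Fix all other red bits. By (F2), a function with the signs of $h$ has rank at least $2^{3k/2}$. By Lemma 1 for the three quadrants containing $x$, a max form has rank at most $1+3r2^k\le4r2^k$. Hence $r\ge2^{k/2}/4$. ∎

### A.4 Proof of Theorem 3

For $s\ge1$, define
$$G_k(s)=\sum_{j=0}^k\frac{(\frac12\ln s)^j}{j!}.$$
Then $1\le G_k(s)\le\sqrt s$, and $G_k'(s)=G_{k-1}(s)/(2s)$ for $k\ge1$. Consequently $G_k$ is nondecreasing and $G_k(s)/s$ is nonincreasing.

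**Claim 2.** *Let $a_1,\dots,a_k$ be injective maps from a finite nonempty set $Z$ to nonzero zero-one vectors. Then the tensors $a_1(z)\otimes\cdots\otimes a_k(z)$, $z\in Z$, span a space of dimension at least $G_k(|Z|)$.*

*Proof.* This dimension equals that of $V_k(Z)$, the span of the functions $z\mapsto\prod_{l\le k}a_l(z)_{c_l}$ on $Z$. We use induction on $|Z|$, for all $k$ together. If $k=0$ or $|Z|=1$, the dimension is 1, as required.

Otherwise, $a_k$ takes two distinct nonzero zero-one values, and these are linearly independent. So two of its coordinates $\chi,\chi'$ are linearly independent functions on $Z$. Each point is a zero of at least one of $\chi$, $\chi'$ and $\chi-\chi'$. One of these functions, call it $\lambda$, therefore has a zero set $Z_0$ of size $m_0\ge|Z|/3$. The complement $Z_1$ has size $m_1$ with $1\le m_1\le2m_0$.

Restriction maps $V_k(Z)$ onto $V_k(Z_0)$. Its kernel contains $\lambda\cdot V_{k-1}(Z)$, which is isomorphic to $V_{k-1}(Z_1)$. By induction,
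$$\dim V_k(Z)\ge G_k(m_0)+G_{k-1}(m_1).$$
Put $m=\min\{m_0,m_1\}\ge m_1/2$. The claim follows from
$$G_k(m_0+m_1)-G_k(m_0)=\int_{m_0}^{m_0+m_1}\frac{G_{k-1}(s)}{2s}\,ds\le\frac{m_1}{2m}G_{k-1}(m)\le G_{k-1}(m_1).\qquad∎$$

*Proof of the theorem.* We first define the null set. A *gate table* $\Gamma$ assigns 0 or 1 to every neuron on every grid input. Replacing each ReLU by multiplication with its gate turns the output on $z$ into a polynomial $P_z^\Gamma$ in the weights. Exclude the zero sets of all nonzero polynomials $\sum_z\lambda_zP_z^\Gamma$ with rational $\lambda$. There are countably many, so their union is null.

Fix weights outside this set, and let $\Gamma$ be their actual gate table. If $\sum_z\lambda_zh(z)=0$ with rational $\lambda$, then $\sum_z\lambda_zP_z^\Gamma$ is the zero polynomial.

Let $e_l$ be the offset of $p_{l-1}$ in the window of $p_l$, and let $o$ be the vector of output weights. Consider the monomial
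$$o_{c_\Lambda}\prod_{l=1}^\Lambda\big(W^{(l)}_{e_l}\big)_{c_l,c_{l-1}}.$$
The last layer has one position, so the offsets determine all positions. Only one path therefore produces this monomial, despite weight sharing. Terms starting at biases have smaller degree. The coefficient of the monomial in $P_z^\Gamma$ is thus $(z_{p_0})_{c_0}\prod_l\gamma_l(z)_{c_l}$. We conclude that, for rational $\lambda$,
$$\sum_z\lambda_zh(z)=0\quad\Longrightarrow\quad\sum_z\lambda_z\,z_{p_0}\otimes\gamma_1(z)\otimes\cdots\otimes\gamma_\Lambda(z)=0.\tag{2}$$

Split $2k$ of the injective layers into two groups of $k$. Let $A(z)$ and $A'(z)$ be the tensor products of the patterns in the two groups. Set $K=\lfloor G_k(\sqrt n)^{1/2}\rfloor$, so that
$$K^2\le n^{1/4},\qquad K\ge\frac12\Big(\frac{\ln n}{4k}\Big)^{k/2}.$$
Draw $x_1,\dots,x_K\in X$ and $y_1,\dots,y_K\in Y$ independently and uniformly. Consider the events
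$$E_{ij}:\ A(x_i,y_j)\in\operatorname{span}\{A(x_{i'},y_{j'}):i'\ne i\},$$
$$E'_{ij}:\ A'(x_i,y_j)\in\operatorname{span}\{A'(x_{i'},y_{j'}):j'\ne j\}.$$

Condition on everything except $x_i$. The span in $E_{ij}$ is then fixed, and has dimension less than $K^2\le G_k(\sqrt n)$. By Claim 2, it contains $A(x,y_j)$ for fewer than $\sqrt n$ values of $x$. Hence $\Pr[E_{ij}]<n^{-1/2}$, and likewise for $E'_{ij}$. Since $2K^2n^{-1/2}\le1$, some choice avoids all these events. In that choice the $x_i$ are distinct, and so are the $y_j$.

Take a rational relation $\lambda$ among the values $h(x_i,y_j)$, and fix $(i,j)$. There is a functional that is nonzero on $A(x_i,y_j)$ and vanishes on the values of $A$ in all other rows. There is another that is nonzero on $A'(x_i,y_j)$ and vanishes on the values of $A'$ in all other columns. By hypothesis 1, a third functional is nonzero on the product of the remaining factors of (2) at $(x_i,y_j)$.

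Applying the tensor product of these functionals to (2) gives $\lambda_{(x_i,y_j)}=0$. The $K^2$ values are therefore independent over $\mathbb Q$, and Lemma 2 finishes the proof. ∎

### A.5 Proof of Theorem 4

The *children* of a position are the in-range positions of its window. Let $\nu_p\ge1$ count the chains that descend from $p$ to a pixel through children. Let $\pi_p$ be the distribution of the final pixel of a uniformly random chain. Summing over children $q$, we have
$$\nu_p=\sum_q\nu_q,\qquad\pi_p=\sum_q\frac{\nu_q}{\nu_p}\pi_q.\tag{3}$$

We use two standard facts about a standard Gaussian vector $g$.

- **(F3)** If $w,w'$ form an angle $\theta$, then $\langle g,w\rangle$ and $\langle g,w'\rangle$ have different signs with probability $\theta/\pi$. Moreover (Cho and Saul, 2009),
$$2\,\mathbb E\big[\sigma(\langle g,w\rangle)\sigma(\langle g,w'\rangle)\big]=\|w\|\|w'\|\,\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$
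- **(F4)** Take $D$ i.i.d. nonnegative variables, each at most $2\tau$ times a squared standard Gaussian. For $0<\varepsilon\le1$, their average differs from its mean by more than $\varepsilon\tau$ with probability at most $2e^{-c_0\varepsilon^2D}$, where $c_0>0$ is absolute. This is Bernstein's inequality (Vershynin, 2018, §2.8).

**Claim 3.** *Let $\Lambda\ge6$, and let $p$ be a position in some layer. Suppose grid inputs $z,z'$ differ on a set of pixels of $\pi_p$-mass at least $\delta>0$. Except with probability $7N\Lambda e^{-c_1\delta D/\Lambda^4}$, their patterns at $p$ differ, and every position has nonzero output on both inputs. Here $c_1>0$ is absolute.*

*Proof.* Rescaling a layer changes no pattern, so assume all variances are $2/D$. At a position $q$ with outputs $a,a'$, put
$$s_q=\|a\|^2/\nu_q,\qquad s'_q=\|a'\|^2/\nu_q,\qquad d_q=\|a-a'\|^2/\nu_q.$$
Define $\bar s_q,\bar s'_q,\bar d_q$ in the same way from the concatenated input windows $w,w'$ of $q$. The barred quantities are averages of the unbarred ones over the children, with the weights in (3). At a pixel, $s=s'=1$, and $d$ is 2 or 0 according as the inputs differ there or not.

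Let $\theta_q$ be the angle between $w$ and $w'$, taken as zero if either vanishes. Since the vectors are nonnegative, $\theta_q\le\pi/2$. We have
$$\sin\theta-\theta\cos\theta=\int_0^\theta t\sin t\,dt\le\theta(1-\cos\theta),\qquad\bar d_q\ge2\sqrt{\bar s_q\bar s'_q}\,(1-\cos\theta_q).\tag{4}$$
Conditioned on the earlier layers, (F3) gives $\mathbb Es_q=\bar s_q$, $\mathbb Es'_q=\bar s'_q$, and
$$\mathbb Ed_q=\bar d_q-\frac2\pi\sqrt{\bar s_q\bar s'_q}\,(\sin\theta_q-\theta_q\cos\theta_q)\ge(1-\theta_q/\pi)\,\bar d_q.$$

Set $\varepsilon=\sqrt\delta/(100\Lambda^2)$. Since $\sigma$ is 1-Lipschitz and fixes zero, (F4) applies to all three quantities. Except with probability $6N\Lambda e^{-c_0\varepsilon^2D}$, every position satisfies
$$|s_q-\bar s_q|\le\varepsilon\bar s_q,\qquad|s'_q-\bar s'_q|\le\varepsilon\bar s'_q,\qquad d_q\ge(1-\theta_q/\pi-\varepsilon)\,\bar d_q.$$
This is a union bound, so it needs no independence between positions.

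On this event, all of $s_q,s'_q,\bar s_q,\bar s'_q$ lie within $2\Lambda\varepsilon\le1/2$ of 1. In particular, no output vanishes. By (4) and $1-\cos\theta\ge2\theta^2/\pi^2$, we also have $\theta_q/\pi\le\bar d_q^{1/2}$.

Let $\delta_q$ be the $\pi_q$-mass of the differing pixels. We show by induction on the layer $l$ of $q$ that
$$d_q\ge(1-3/\Lambda)^l\,\delta_q/\Lambda^2.$$
This holds at pixels. If $\bar d_q\ge4/\Lambda^2$, then $d_q\ge(1/2-\varepsilon)\bar d_q\ge1/\Lambda^2$. Otherwise $\theta_q/\pi\le2/\Lambda$, so $d_q\ge(1-3/\Lambda)\bar d_q$, and (3) completes the step.

Since $(1-3/\Lambda)^\Lambda\ge1/64$, we obtain $\bar d_p\ge\delta/(64\Lambda^2)$. An angle is at least the distance between the corresponding unit vectors, so
$$\theta_p\ge\bar d_p^{1/2}-\big|\sqrt{\bar s_p}-1\big|-\big|\sqrt{\bar s'_p}-1\big|\ge\frac{\sqrt\delta}{8\Lambda}-4\Lambda\varepsilon\ge\frac{\sqrt\delta}{12\Lambda}.$$

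The angle $\theta_p$ depends only on the layers before $p$. Conditioned on those layers, the two patterns agree with probability $(1-\theta_p/\pi)^D$. So the probability that the angle bound holds and the patterns agree is at most $e^{-D\sqrt\delta/(12\pi\Lambda)}$. Adding the two failure probabilities proves the claim. ∎

Call $p$ *$(\mu,\alpha)$-straddling* if $\pi_p$ gives each half of the image mass at least $\mu$, and each pixel mass at most $\alpha$. The next claim is where overlaps are used.

**Claim 4.** *For large $H$, $\mathrm{Strided}(B,D)$ has a track with at least $2L/5$ positions that are $(\mu_B,1/H)$-straddling, where $\mu_B>0$ depends only on $B$. Likewise, $\mathrm{Deep}(D)$ has a track with $H/8$ positions that are $(1/2,4/H)$-straddling.*

*Proof.* In $\mathrm{Strided}(B,D)$, take $p=(0,H/2^l-1)$ in the $B\times B$ layer of block $l$. These positions lie on one track, which uses offset $(0,0)$ in the $B\times B$ layers and $(0,1)$ in the stride-2 layers between them. A chain from $p$ ends at
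$$2^{l-1}(p+b_l)+\sum_{i<l}2^{i-1}(e_i+b_i),\qquad b_i\in\{0,\dots,B-1\}^2,\quad e_i\in\{0,1\}^2.$$

Suppose $L/2+1\le l\le L-\log_2(2B)$. Both coordinates are then less than $H/2+B2^l\le H$. Thus every choice of offsets stays in range, and the offsets of a random chain are independent and uniform. Given the $b_i$, the pixel determines the $e_i$. Each pixel therefore has mass at most $4^{1-l}\le1/H$.

The pixel lies in the right half whenever the column component of $b_l$ is positive, which has probability at least $1/2$. Put $j=\lceil\log_2B\rceil$. Suppose the column components of $b_l$, and of $e_i,b_i$ for $l-j\le i<l$, all vanish. Then the column is less than $H/2-2^{l-1}+B2^{l-1-j}\le H/2$, so the pixel lies in the left half. This has probability at least $\mu_B=(2B)^{-j-1}$.

In $\mathrm{Deep}(D)$, take $p_l=(0,H/2-\lceil l/2\rceil)$ for $0\le l\le H/2$, followed by the final position. All chains from $p_l$ stay in range. A random one ends at $p_l$ plus two independent $\mathrm{Binomial}(l,1/2)$ coordinates. For odd $l$, each half has mass exactly $1/2$. Each pixel has mass at most $1/l$, since binomial probabilities are at most $l^{-1/2}$. Use the odd $l$ between $H/4$ and $H/2$. ∎

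*Proof of the theorem.* Take the track and the values $\mu,\alpha$ from Claim 4. Set
$$m=\min\{1/\alpha,\ D/\Lambda^4\},\qquad c_2=\min\{\mu^2,c_1\mu\}/32,\qquad n=\lceil e^{c_2m}\rceil.$$
In both cases of the theorem, $m/\ln(N\Lambda)\to\infty$.

Draw $n$ left halves and $n$ right halves, choosing each pixel independently and uniformly from two templates. Fix two halves on the same side and a straddling position $p$. The $\pi_p$-mass of their differing pixels has mean at least $\mu/2$. The squared pixel masses sum to at most $\alpha$. By Hoeffding's inequality, the differing mass is below $\mu/4$ with probability at most $e^{-\mu^2/(8\alpha)}$.

For large $H$ we have $\Lambda n^2e^{-\mu^2/(8\alpha)}<1$. So we can fix sets $X,Y$ of size $n$, independently of the weights, such that any two distinct inputs in $X\times Y$ differ on mass at least $\mu/4$ at every straddling position of the track.

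Apply Claim 3 with $\delta=\mu/4$ to all these pairs and positions. The hypotheses of Theorem 3 fail with probability at most
$$7N\Lambda^2n^4e^{-c_1\mu D/(4\Lambda^4)}=e^{-\Omega(D/\Lambda^4)}.$$
Gaussian weights avoid the null set of that theorem almost surely. Hence, for every $k\ge1$ such that the track has at least $2k$ straddling positions,
$$\kappa(h)\ge\frac14\Big(\frac{c_2m}{4k}\Big)^{k/2}.$$

In case (a), $\Lambda=2L$ and $D/\Lambda^4\ge L^2/16$. Take $k=\lfloor L/5\rfloor$. For large $H$ we have $\min\{D,H\}\ge L^6$, so
$$m/k=\Omega\big(\min\{D,H\}/L^5\big)=\Omega\big(\min\{D,H\}^{1/6}\big).$$
This gives $\kappa(h)\ge\min\{D,H\}^{\Omega(L)}$.

In case (b), $\Lambda=H/2+1$, $D/\Lambda^4\ge H$ and $m=H/4$. Take $k=\lfloor c_2H/64\rfloor\le H/16$. Then $c_2m/(4k)\ge4$, so $\kappa(h)\ge2^k/4=2^{\Omega(H)}$. ∎
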